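# Root-n Density Estimation with a Latent Gaussian State and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the stationary density of a stable linear Gaussian signal observed in IID noise. The signal has nonsingular covariance, and the law of the noise is unknown apart from a bound on its fourth moment. We show that weighting each observation by a cosine of its neighbors cancels the bias of a kernel estimator with fixed bandwidth. In dimension $d$, the minimax mean integrated squared error has order $n^{-1}\prod_{i\le d}\min\{1/s_i,\sqrt{\log n}\}$, where the $s_i$ are the singular values of the stacked autocovariances at nonzero lags. For a scalar series, any fixed serial correlation therefore removes the logarithm that is unavoidable under independence. For a scalar signal with known law, we also find the exact local minimax constant at Gaussian noise.

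## 1. Introduction

Liao and Stachurski (2011) estimate the stationary density $f$ of a series $Y_t$ with the help of a covariate $X_t$. They fit one parametric model for $Y_t$ given $X_t$ and another for the dynamics of $X_t$, and then average the fitted conditional density along a simulated path. Up to simulation error, this parametric conditional Monte Carlo (PCMC) estimator is $\sqrt n$-consistent in $L_2$. Zhao (2010) obtains the rate $\sqrt n$ without the second model, by averaging along the observed path.

One of their arguments for the fully parametric approach is that the covariate may be latent. Zhao's estimator is then unavailable, and the only competitor left in their experiments is the ordinary kernel estimator. We ask whether there is anything in between. When the covariate is latent, can the parametric rate survive in a model with an infinite-dimensional unknown?

We work with the model behind their factor and state space examples, but leave the noise unspecified:

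$$Y_t=\Lambda X_t+\xi_t\in\mathbb R^d,\qquad \{\xi_t\}\overset{\rm IID}{\sim}\nu, \tag{1}$$

$$X_{t+1}=AX_t+\eta_{t+1},\qquad \{\eta_t\}\ \text{IID centered Gaussian}. \tag{2}$$

The state is stationary and independent of the noise. Only $Y_1,\dots,Y_n$ are observed. The matrices and the law $\nu$ are unknown, and $\nu$ need not have a density.

There is good reason to expect a negative answer. The density $f$ is a Gaussian location mixture with unknown mixing law. For IID data, the minimax mean integrated squared error (MISE) over such mixtures has order $(\log n)^{d/2}/n$ (Kim, 2014; Kim and Guntuboyina, 2022). In addition, the two terms in (1) cannot in general be recovered as residuals.

The answer is nevertheless positive, because of serial dependence. Suppose that $d=1$ and that $\Gamma_1:=\operatorname{Cov}(Y_{t+1},Y_t)\neq0$. Fix a small $v>0$. The simplest form of the procedure is:

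1. Compute the sample autocovariance $\hat\Gamma_1$ and set $\hat h:=v|\hat\Gamma_1|$.
2. Compute the sample mean $\hat\chi$ of $e^{ivY_t}$ and set $\hat w_t:=\operatorname{Re}(e^{ivY_{t+1}}/\hat\chi)$.
3. Return

$$\frac1{n-1}\sum_{t<n}\hat w_t\,K_{\hat h}(y-Y_t),\qquad K_h(y):=\frac1{2h}\operatorname{sech}\frac{\pi y}{2h}. \tag{3}$$

The bandwidth in (3) does not shrink with $n$. To see why it need not, note that the noise cancels from the ratio

$$\frac{\mathbb E\,e^{iuY_t+ivY_{t+1}}}{\mathbb E\,e^{iuY_t}\ \mathbb E\,e^{ivY_{t+1}}}=e^{-\Gamma_1uv}. \tag{4}$$

At the population values of $\hat h$ and $\hat\chi$, the weights multiply the Fourier transform of $f$ by $\cosh(hu)$, and the kernel divides it by $\cosh(hu)$. The bias is exactly zero. In analytic terms, the next observation reveals the entire function $f$ on the lines $\operatorname{Im}y=\pm h$, and $K_h$ is the Poisson kernel that recovers $f$ on the real axis.

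Our main result, theorem 3.1, determines how much the dependence is worth. For a stable signal with nonsingular covariance and noise with bounded fourth moment, it gives matching upper and lower bounds on the MISE in every dimension. The bounds are uniform as the dependence vanishes, and they reduce to the IID rate when it is absent.

Earlier $\sqrt n$-consistent density estimators include those of Frees (1994), Saavedra and Cao (2000), Giné and Mason (2007), Schick and Wefelmeyer (2007) and Truquet (2016). Like Zhao's, they average over components of $Y_t$ that are observed or can be reconstructed from the data. The cancellation in (4) is a known identification device. It goes back to Kotlarski (1967), and is used to recover latent laws by Gassiat and Rousseau (2016) and Gassiat, Le Corff and Lehéricy (2022). Weights were used to reduce kernel bias by Hall and Turlach (1999). To our knowledge, it has not been observed that (4) yields exact unbiasedness, or that it improves the optimal rate for the density of the observations themselves.

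Section 2 defines the general estimator, and section 3 gives the risk bounds. Section 4 contains applications, section 5 treats two non-Gaussian states, and section 6 collects the proofs.

## 2. Unbiasedness and Asymptotic Normality

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|$ for the norm of $L_2(\mathbb R^d)$, and $f^*(u):=\int e^{iu^\top y}f(y)dy$. Let $\Gamma_j:=\operatorname{Cov}(\Lambda X_{t+j},\Lambda X_t)$. For $j\ne0$, this is also the autocovariance of $Y_t$. Fix $a\in(0,1)$, $b\ge1$ and an integer $r\geq 1$.

**Assumption 2.1.** The state has dimension at most $r$, the spectral radius of $A$ is at most $a$, and $b^{-1}I\le\Gamma_0\le bI$.

**Assumption 2.2.** The law $\nu$ belongs to the set $\mathcal N$ of laws with $\int|x|^4\nu(dx)\le b$.

Stack the neighbors $Y_{t-j}$, $0<|j|\le r$, into a vector $Z_t$ of length $q:=2rd$, and let

$$\Gamma:=\operatorname{Cov}(Y_t,Z_t)=[\Gamma_{-r},\dots,\Gamma_{-1},\Gamma_1,\dots,\Gamma_r].$$

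Denote its columns by $\gamma_1,\dots,\gamma_q$. Each pair $(Y_t,Z_{tl})$ is the sum of a Gaussian pair and an independent pair whose two members are independent. Hence, for all $u\in\mathbb R^d$ and $v\in\mathbb R$,

$$\mathbb E\,e^{iu^\top Y_t+ivZ_{tl}}=f^*(u)\ \mathbb E\,e^{ivZ_{tl}}\ e^{-v\gamma_l^\top u}. \tag{5}$$

Now take $v:=(4b)^{-1/2}$ and $\chi_l:=\mathbb E\,e^{ivZ_{tl}}$. Since $v^2\mathbb EZ_{tl}^2\le1/2$, we have $\operatorname{Re}\chi_l\ge3/4$. Define

$$w_t:=\frac1q\sum_{l=1}^q\operatorname{Re}\frac{e^{ivZ_{tl}}}{\chi_l},\qquad M_\Gamma(u):=\frac1q\sum_{l=1}^q\cosh(v\gamma_l^\top u).$$

Applying (5) at $\pm v$ and averaging gives

$$\mathbb E\big[w_te^{iu^\top Y_t}\big]=M_\Gamma(u)f^*(u). \tag{6}$$

If $\Gamma$ has rank $d$, then $1/M_\Gamma$ decays exponentially and is the Fourier transform of a real function $K\in L_2$. By (6), $w_tK(\cdot-Y_t)$ is an unbiased estimator of $f$.

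For the feasible version, let $\mathbb E_n$ denote the average over $r<t\le n-r$, and let $\hat\Gamma$ be the sample covariance of $Y_t$ and $Z_t$. Let $\hat\chi_l$ be the point of $\{\operatorname{Re}z\ge1/2\}$ nearest to $\mathbb E_ne^{ivZ_{tl}}$, and let $\hat w_t$ be $w_t$ with $\hat\chi_l$ in place of $\chi_l$. The estimator is

$$\hat f:=\mathbb E_n\big[\hat w_t\hat K(\cdot-Y_t)\big],\qquad \hat K^*(u):=\frac{\mathbb 1\{|u|\le T\}}{M_{\hat\Gamma}(u)},\qquad T:=\sqrt{2b\log n}. \tag{7}$$

It uses only $r$ and $b$, and it does not require the state space model to be fitted or identified. The cutoff protects against directions with little or no dependence.

**Theorem 2.1.** *Suppose that assumptions 2.1 and 2.2 hold, that $\Gamma$ has rank $d$, and that $\nu$ has a finite moment of some order above four. Then $\sqrt n(\hat f-f)$ converges in distribution to a centered Gaussian in $L_2(\mathbb R^d)$.*

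The covariance operator is the long-run covariance of the sequence (10) below.

## 3. Semiparametric vs Parametric Risk

### 3.1. The minimax rate

Let $s_1,\dots,s_d$ be the singular values of $\Gamma$. With $1/0:=\infty$, put

$$\mathcal R_n:=\frac1n\prod_{i=1}^d\min\Big\{\frac1{s_i},\ \sqrt{\log n}\Big\}. \tag{8}$$

**Theorem 3.1.** *There are positive constants $c$, $C$ and $n_0$, depending only on $(d,r,a,b)$, such that, for every signal satisfying assumption 2.1 and every $n\ge n_0$,*

$$c\,\mathcal R_n\ \le\ \inf_{\tilde f}\,\sup_{\nu\in\mathcal N}\mathbb E\|\tilde f-f\|^2\ \le\ \sup_{\nu\in\mathcal N}\mathbb E\|\hat f-f\|^2\ \le\ C\,\mathcal R_n.$$

*The infimum is over all estimators based on $Y_1,\dots,Y_n$, including those that know the law of the signal.*

For a fixed signal, the rate is $(\log n)^{k/2}/n$ with $k:=d-\operatorname{rank}\Gamma$. By lemma 6.1(b), $k$ is the dimension of the space of vectors $u$ for which $u^\top Y_t$ is uncorrelated with every $Y_s$, $s\ne t$. Each such direction costs a factor $\sqrt{\log n}$. The parametric rate is attainable uniformly over $\mathcal N$ if and only if there are none.

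The theorem also covers signals that change with $n$. In the scalar case, dependence improves the rate exactly when $|\Gamma|\sqrt{\log n}\to\infty$.

### 3.2. The cost of not knowing the noise law

When $k=0$, the PCMC estimator's knowledge of the noise law can improve only the constant. We compute the local minimax constant for $d=1$, at Gaussian noise $N(0,\tau^2)$ with $\tau>0$, when the law of the signal is known.

Let $F(\lambda):=\tau^2+\sum_j\Gamma_je^{-ij\lambda}$ be the spectral density of $Y_t$. Let $\Sigma$ and $\Omega$ be the averages of $F$ and $1/F$ over $[-\pi,\pi]$. Then $\Sigma=\operatorname{Var}Y_t$, and

$$\varrho^2:=1-\frac1{\Sigma\Omega}$$

is the $R^2$ of the regression of $Y_t$ on all the other observations. Let $\iota_j$ be the inverse autocorrelations, that is, the Fourier coefficients of $1/(\Omega F)$. Put $\kappa_k:=\sum_{j\in\mathbb Z}\iota_j^k$.

Let $\mathcal H$ be the space of $C^2$ functions $g$ that have mean zero under $N(0,1)$ and for which $g$, $g'$ and $g''$ are bounded. Write $\mathbb E_{n,g}$ and $f_{n,g}$ for the expectation and the stationary density when $\nu$ has density $1+n^{-1/2}g(x/\tau)$ with respect to $N(0,\tau^2)$.

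**Theorem 3.2.** *Let $d=1$, and fix a signal satisfying assumption 2.1. Then*

$$\sup_{\substack{J\subset\mathcal H\\ J\ \rm finite}}\ \lim_{n\to\infty}\ \inf_{\tilde f}\ \max_{g\in J}\ n\,\mathbb E_{n,g}\|\tilde f-f_{n,g}\|^2=B:=\frac1{2\sqrt{\pi\Sigma}}\sum_{k=1}^\infty\binom{2k}{k}\frac{(1-\varrho^2)^k}{4^k\,\kappa_k}. \tag{9}$$

*The constant $B$ is finite if and only if $\{Y_t\}$ is not white noise.*

The term of index $k$ is the cost of the $k$-th Hermite coefficient of the noise law. The Fisher informations for the mean and variance of Gaussian noise are $1/F(0)=\Omega\kappa_1$ and $\Omega^2\kappa_2/2$. It follows that the first two terms of (9) make up the asymptotic risk of PCMC when these two parameters are estimated efficiently and simulation error is ignored. The remaining terms are the cost of dropping normality. We do not claim that (7) attains $B$.

## 4. Applications

### 4.1. Dynamic factor models

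In section 4.1 of Liao and Stachurski (2011), $Y_t$ loads on three independent Gaussian AR(1) factors. The authors treat the factors as observed so that Zhao's estimator can be computed. In that model, $\Gamma_2>0$ whenever some factor has a nonzero loading and a nonzero autoregressive coefficient. The MISE of (7) is then $O(1/n)$, with the factors latent and the noise law unknown.

Their section 5 has two scalar models with unit shock variances, for which (9) can be evaluated. With loading $0.25$ and autoregressive coefficient $0.8$, we find $\varrho\approx0.21$, and $B$ is about three times the sum of its first two terms. With loading $1$ and coefficient $0.95$, we find $\varrho\approx0.91$, and the ratio is below $1.001$. For this strong and persistent signal, knowing that the noise is Gaussian has almost no local value.

### 4.2. Stochastic volatility

Let returns be $R_t=e^{X_t}\varepsilon_t$, where $X_t$ is a nondegenerate stationary Gaussian AR(1) process with nonzero coefficient. The $\varepsilon_t$ are IID, independent of $\{X_t\}$, and have an unknown law with $\mathbb E(\log|\varepsilon_t|)^4<\infty$. This is the volatility model of Liao and Stachurski with free return shocks and without the in-mean term.

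The series $Y_t:=\log|R_t|$ satisfies our assumptions with $r=1$ and a large enough $b$. Take $\hat w_t$ from section 2 and $K_{\hat h}$ from (3), and set

$$\hat f_R(x):=\frac1{|x|}\,\mathbb E_n\big[\hat w_t\,\mathbb 1\{xR_t>0\}\,K_{\hat h}(\log|x|-Y_t)\big].$$

**Proposition 4.1.** *In this model, the density $f_R$ of $R_t$ satisfies $\int|\hat f_R-f_R|=O_P(n^{-1/2})$.*

## 5. Robustness

The construction does not always require a Gaussian state. We give two examples.

### 5.1. Unknown state shocks

The first example is closer to Zhao's setting, in that the conditional law of $Y_t$ is parametric and the law of the covariate is not. Let $Y_t=X_t+\xi_t$, where the noise is IID Gaussian with unknown nonsingular covariance. Let $X_{t+1}=AX_t+\eta_{t+1}$ be stationary and independent of the noise, with $A$ stable and invertible. The IID shocks $\eta_t$ have an unknown law, with nonsingular covariance and a finite moment of some order above four.

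Replace the vector of neighbors by $Z_t:=Y_{t+1}-AY_t$, so that $q=d$, and fix $v>0$ with $v^2\mathbb EZ_{tl}^2\le1/2$ for all $l$. Estimate $A$ by $\hat\Gamma_2\hat\Gamma_1^{-1}$, and compute (7) from the fitted $Z_t$ with $T=\infty$.

**Proposition 5.1.** *In this model, the estimator is defined with probability tending to one, and $\sqrt n(\hat f-f)$ converges in distribution to a centered Gaussian in $L_2(\mathbb R^d)$.*

### 5.2. Regime switching

In the second example the gain is polynomial. Let $Y_t=S_tE_t+\xi_t$, where the three sequences are independent. Here $S_t$ is a stationary symmetric Markov chain on $\{-1,1\}$ with autocorrelation $\theta\in(-1,1)$, and the $E_t$ are IID exponential with mean $\mu$. The noise is IID with unknown law and a finite moment of some order above four. Fix $v>0$ with $v^2\mathbb EY_t^2\le1/2$, take $\hat\chi$ and $\hat\Gamma_1$ as in (3), and set

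$$\hat f(y):=\mathbb E_n\Big[\Big(1-\frac{\operatorname{Im}(e^{ivY_{t+1}}/\hat\chi)}{v\hat\Gamma_1}\Big)e^{-(y-Y_t)}\mathbb 1\{y>Y_t\}\Big].$$

**Proposition 5.2.** *If $\theta\ne0$, then $\sqrt n(\hat f-f)$ converges in distribution to a centered Gaussian in $L_2(\mathbb R)$.*

When $\theta=0$, the data are an IID sample from a Laplace mixture. Adding $\psi-\mu^2\psi''$ to a Gaussian noise density adds $\psi$ to $f$. This is permitted for every $\psi$ supported in $[0,1]$ with integral zero and small $C^2$ norm. The usual lower bound for twice differentiable densities (van der Vaart, 1998, section 24.3) therefore applies, and the minimax MISE is at least of order $n^{-4/5}$.

## 6. Proofs

In lemma 6.1 and the proof of theorem 3.1, constants depend only on $(d,r,a,b)$. We use the theorem of Kolmogorov and Rozanov (1960) that the maximal correlation between two jointly Gaussian families equals the maximal correlation between their linear spans. Let $V_t:=(Y_{t-r},\dots,Y_{t+r})$ and $\bar a:=(1+a)/2$.

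### 6.1. Upper bounds

**Lemma 6.1.** *Under assumptions 2.1 and 2.2:*

(a) *For $j\ge1$, both $|\Gamma_j|$ and the maximal correlation between $\{Y_s\}_{s\le0}$ and $\{Y_s\}_{s\ge j}$ are at most $C\bar a^j$.*

(b) *$\sum_{j\ne0}|\Gamma_ju|^2\le C|\Gamma^\top u|^2$ for all $u\in\mathbb R^d$.*

(c) *$\operatorname{Var}\mathbb E_n\phi(V_t)\le Cn^{-1}\mathbb E|\phi(V_t)|^2$ for measurable $\phi$. If $|\phi|\le2$, then $\mathbb E|\mathbb E_n\phi(V_t)-\mathbb E\phi(V_t)|^4\le Cn^{-2}$.*

(d) *$\mathbb E|\hat\Gamma-\Gamma|^2\le C/n$.*

*Proof.* Restrict the state to its support, which is invariant under $A$, and choose coordinates with $\operatorname{Var}X_t=I$. Then $|A|\le1$, $|\Lambda|^2\le b$ and $\Gamma_j=\Lambda A^j\Lambda^\top$ for $j\geq0$. Matrices of a given size with bounded norm and spectral radius at most $a$ form a compact set. Their resolvents are uniformly bounded on the circle of radius $\bar a$, so Cauchy's formula gives $|A^j|\le C\bar a^j$.

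Given the state path, the past and the future of $Y$ are independent. Their maximal correlation is therefore at most that of the state, which is $|A^j|$. This proves (a).

By the Cayley–Hamilton theorem, $\Gamma_j=\sum_{i=1}^rp_{ji}\Gamma_i$ for $j\ge1$. The scalars $p_{ji}$ are entries of the $(j-1)$-th power of the companion matrix of $A$, padded with zeros. The compactness argument gives $|p_{ji}|\le C\bar a^j$. Transposing handles negative lags, and (b) follows.

The variance bound in (c) follows from (a). Next, let $\phi_t$ be the centered bounded summands, and let $t_1\le\dots\le t_4$ have largest gap $j$. Splitting the product at that gap gives

$$|\mathbb E\phi_{t_1}\phi_{t_2}\phi_{t_3}\phi_{t_4}|\le C\bar a^{j}+C\bar a^{t_2-t_1}\bar a^{t_4-t_3}.$$

These bounds sum to $O(n^2)$. For complex $\phi$, treat the real and imaginary parts separately.

For (d), center $Y_t$ and $Z_t$ at their true means, which does not change $\hat\Gamma$. Part (c) controls $\mathbb E_nY_tZ_t^\top$. Each sample mean is a Gaussian average plus an IID average, so it has fourth moment $O(n^{-2})$. This controls the product of the means. ∎

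*Proof of the upper bound in theorem 3.1.* Put $N:=M_\Gamma f^*$ and $\hat N(u):=\mathbb E_n\hat w_te^{iu^\top Y_t}$. We have $|\hat w_t-w_t|\le4\max_l|\hat\chi_l-\chi_l|$, and the projection that defines $\hat\chi_l$ does not increase the distance to $\chi_l$. Hence (6) and lemma 6.1(c) give

$$\sup_u\mathbb E|\hat N(u)-N(u)|^4\le Cn^{-2}.$$

Let $\delta:=v|\hat\Gamma-\Gamma|$. Since $\log\cosh$ is 1-Lipschitz, $|\log M_{\hat\Gamma}(u)-\log M_\Gamma(u)|\le\delta|u|$. Both multipliers are at least one, so

$$|1/M_{\hat\Gamma}(u)-1/M_\Gamma(u)|\le\min\{1,\delta|u|\}.$$

Consequently, for $|u|\le T$,

$$|\hat f^*-f^*|\le\frac{|\hat N-N|}{M_\Gamma}+|\hat N-N|\min\{1,\delta T\}+\delta|u||N|.$$

We bound the expected squared integral of each term.

For the first, use coordinates given by the left singular vectors of $\Gamma$. Then $M_\Gamma(u)\ge c\exp(c\sum_is_i|u_i|)$, so the contribution is at most $Cn^{-1}\prod_i\min\{1/s_i,T\}\le C\mathcal R_n$.

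For the second, $\mathbb E\min\{1,\delta T\}^4\le T^2\mathbb E\delta^2\le CT^2/n$. By Cauchy–Schwarz, the contribution is at most $CT^{d+1}n^{-3/2}\le C/n$.

For the third, $|N(u)|\le\exp\{C|u|-|u|^2/(2b)\}$, so the contribution is at most $C\mathbb E\delta^2\le C/n$.

Finally, $\int_{|u|>T}|f^*|^2\le\int_{|u|>T}e^{-|u|^2/b}du\le Cn^{-3/2}$. The $s_i$ are bounded, so $1/n\le C\mathcal R_n$. Plancherel's theorem completes the proof. ∎

**Lemma 6.2.** *Let $\{Y_t\}$ be stationary, integrable and geometrically strongly mixing. Let $\Psi(V_t,\beta):=w(V_t,\beta)K_\beta(\cdot-Y_t)$, where $\beta$ is finite dimensional. Suppose that, near $\beta_0$:*

- *$w$ is bounded and continuously differentiable in $\beta$, with $|\partial_\beta w|\le C(1+|V_t|)$;*
- *$\beta\mapsto K_\beta$ is continuously differentiable into $L_2$.*

*Suppose also that $\mathbb E\Psi(V_t,\beta_0)=f$ and $\hat\beta-\beta_0=\mathbb E_n\psi(V_t)+o_P(n^{-1/2})$, where $\psi(V_t)$ is centered and has a finite moment of some order above two. Then $\sqrt n\{\mathbb E_n\Psi(V_t,\hat\beta)-f\}$ converges in distribution to a centered Gaussian in $L_2$.*

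*Proof.* The derivative $\partial_\beta\Psi$ is continuous in $\beta$ and has an integrable envelope. The ergodic theorem and dominated convergence show that $\mathbb E_n\partial_\beta\Psi(V_t,\beta)\to\mathbb E\partial_\beta\Psi(V_t,\beta_0)$ in probability, uniformly over shrinking neighborhoods of $\beta_0$. Integrating along the segment from $\beta_0$ to $\hat\beta$ gives $\mathbb E_n\Psi(V_t,\hat\beta)-f=\mathbb E_nU_t+o_P(n^{-1/2})$, where

$$U_t:=\Psi(V_t,\beta_0)-f+\mathbb E[\partial_\beta\Psi(V_0,\beta_0)]\,\psi(V_t). \tag{10}$$

A centered, stationary, geometrically strongly mixing sequence in a separable Hilbert space obeys the central limit theorem if its norm has a finite moment of some order above two (Merlevède, Peligrad and Utev, 1997). This applies to $U_t$. ∎

*Proof of theorem 2.1.* First take $T=\infty$, and apply lemma 6.2 with $\beta=(\chi_1,\dots,\chi_q,\Gamma)$. Mixing follows from lemma 6.1(a) and unbiasedness from (6). With probability tending to one, $\hat\beta$ is a smooth function of sample means, so it is asymptotically linear. Near a matrix of rank $d$, the function $1/M_\Gamma(u)$ and its first two derivatives in $\Gamma$ are bounded by $C(1+|u|)^2e^{-c|u|}$. This gives the required differentiability in $L_2$.

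The estimator with cutoff is the image of this one under the projection $\Pi_T$ onto frequencies $|u|\le T$. Since $\Pi_T\to I$ uniformly on compact subsets of $L_2$ and $\sqrt n\|\Pi_Tf-f\|\to0$, the limit is unchanged. ∎

*Proof of proposition 4.1.* Let $f_\pm$ be the subdensity of $Y_t$ on $\{\pm\varepsilon_t>0\}$, and put $\Psi_t^\pm:=w_t\mathbb 1\{\pm\varepsilon_t>0\}K_h(\cdot-Y_t)$ with $h=v|\Gamma_1|$. The indicator depends only on $\varepsilon_t$, so the derivation of (6) gives $\mathbb E\Psi_t^\pm=f_\pm$. By Cauchy–Schwarz and the variance bound of lemma 6.1(c), whose proof allows functions of $\varepsilon_t$,

$$\Big(\mathbb E\int|\mathbb E_n\Psi_t^\pm-f_\pm|\Big)^2\le\frac Cn\,\mathbb E\int(1+y^2)K_h(y-Y_t)^2dy=O(1/n).$$

Estimating the weights and the bandwidth adds $O_P(n^{-1/2})$, because $h\mapsto K_h$ is locally Lipschitz into $L_1$. The substitution $x=\pm e^y$ preserves $L_1$ distances. ∎

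*Proof of proposition 5.1.* Write

$$(Y_t,Z_t)=(X_t,\eta_{t+1})+(\xi_t,\xi_{t+1}-A\xi_t).$$

The first pair has independent members, and the second is Gaussian and independent of the first. Thus (5) and (6) hold with the invertible matrix $\Gamma=-\operatorname{Var}(\xi_t)A^\top$.

To check mixing, condition on $X_0$ and all later state shocks. Then $\{Y_i\}_{i\ge j}$ is a sequence of independent Gaussian vectors. Replacing $X_0$ by an independent copy $X_0'$ changes its law by at most $C(\sum_{i\ge j}|A^i(X_0-X_0')|^2)^{1/2}$ in total variation. The expectation of this bound decays geometrically in $j$.

Since $\Gamma_j=A^j\operatorname{Var}X_t$, the estimator of $A$ is consistent and asymptotically linear. By a Taylor expansion, so are $\hat\chi_l$ and $\hat\Gamma$. Now apply lemma 6.2 with $\beta=(A,\chi_1,\dots,\chi_d,\Gamma)$ and $r=2$. ∎

*Proof of proposition 5.2.* We have $\mathbb E[e^{iuS_tE_t}\mid S_t]=(1+i\mu uS_t)/(1+\mu^2u^2)$ and $\Gamma_1=\theta\mu^2$. The ratio on the left of (4) is therefore $1-\Gamma_1uv$. With $\chi:=f^*(v)$, it follows that

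$$\mathbb E\big[\operatorname{Im}(e^{ivY_{t+1}}/\chi)\,e^{iuY_t}\big]=iv\Gamma_1u\,f^*(u).$$

The population weights thus multiply $f^*$ by $1-iu$, and the exponential kernel divides it by $1-iu$. The series inherits geometric mixing from $S_t$. Lemma 6.2 applies with $\beta=(\chi,\Gamma_1)$ and a fixed kernel. ∎

### 6.2. Lower bounds

We need to control the likelihood of a dependent, non-Gaussian sample. The next lemma reduces this to a variance calculation. Its proof follows the approach to second order Poincaré inequalities in Chatterjee (2009).

**Lemma 6.3.** *Let $\zeta$ be a centered Gaussian vector with covariance at most $\sigma^2I$. Let $S=S(\zeta)$ be a $C^2$ function with $|\nabla S|\le L$ and $|\nabla^2S|\le H$. Then*

$$\big|\log\mathbb Ee^S-\mathbb ES-\tfrac12\operatorname{Var}S\big|\le\sigma^4L^2H.$$

*Proof.* After a linear substitution, we may assume that $\zeta$ is standard and $\sigma=1$. With $P_s\phi(x):=\mathbb E\phi(sx+\sqrt{1-s^2}\zeta)$, the Gaussian covariance identity reads

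$$\operatorname{Cov}(\phi,\psi)=\int_0^1\mathbb E\langle P_s\nabla\phi,\nabla\psi\rangle\,ds.$$

Let $G:=\int_0^1\langle P_s\nabla S,\nabla S\rangle ds$. Then $\mathbb EG=\operatorname{Var}S$ and $|\nabla G|\le2LH$. For $x\in[0,1]$, two applications of the identity give

$$\operatorname{Cov}(S,e^{xS})=x\,\mathbb E[Ge^{xS}],\qquad|\operatorname{Cov}(G,e^{xS})|\le2xL^2H\,\mathbb Ee^{xS}.$$

Hence the derivative of $x\mapsto\log\mathbb Ee^{xS}$ differs from $\mathbb ES+x\operatorname{Var}S$ by at most $2x^2L^2H$. Integrate over $[0,1]$. ∎

From now on, expectations refer to the Gaussian model $\xi_t=\tau\zeta_t$ with $\zeta_t\sim N(0,I)$. Define the matrices $F$, $\Sigma$ and $\Omega$ as in section 3.2, and let $\mathcal Y:=\sigma(Y_t:t\in\mathbb Z)$.

Let $D_t$ be the result of applying the two-sided filter $F^{-1}$ to $Y_t$. It has spectral density $F^{-1}$ and covariance $\Omega$, and $\operatorname{Cov}(D_t,Y_s)=\mathbb 1\{s=t\}I$. Therefore

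$$\mathbb E[\zeta_t\mid\mathcal Y]=\tau D_t,\qquad\mathbb E[\zeta_t\mid Y_t]=\tau\Sigma^{-1}Y_t. \tag{11}$$

By lemma 6.1(a), $\tau^2I\le F\le CI$ and $F$ has two bounded derivatives. The autocovariances of $D_t$ are thus $O(j^{-2})$, and $\Omega\ge cI$. The Kolmogorov–Rozanov theorem now gives

$$\operatorname{Var}\sum_{t=1}^n\phi(D_t)\le Cn\,\mathbb E\phi(D_0)^2. \tag{12}$$

Let $g$ be a $C^2$ function with $\mathbb Eg(\zeta_t)=0$, such that $g$ and its first two derivatives are bounded by $\epsilon\le1/2$. Set

$$S:=\sum_{t=1}^n\log(1+g(\zeta_t)),\qquad \mathcal L:=\mathbb E[e^S\mid\mathcal Y].$$

If the noise law is reweighted by $1+g$, the likelihood ratio of the sample is $\mathbb E[\mathcal L\mid Y_1,\dots,Y_n]$.

**Lemma 6.4.** *We have*

$$\big|\log\mathbb E\mathcal L^2-\operatorname{Var}\mathbb E[S\mid\mathcal Y]\big|\le Cn\epsilon^3,\qquad\operatorname{Var}\Big(S-\sum_{t=1}^ng(\zeta_t)\Big)\le n\epsilon^4.$$

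*Proof.* Let $\zeta'$ be a conditionally independent copy of $\zeta=(\zeta_1,\dots,\zeta_n)$ given $\mathcal Y$, and let $S':=S(\zeta')$. The pair $(\zeta,\zeta')$ is Gaussian with covariance at most $2I$. Moreover,

$$\mathbb E\mathcal L^2=\mathbb Ee^{S+S'},\qquad\operatorname{Cov}(S,S')=\operatorname{Var}\mathbb E[S\mid\mathcal Y].$$

The gradient of $S$ is bounded by $C\sqrt n\,\epsilon$, and its block diagonal Hessian by $C\epsilon$. Since $\mathbb Ee^S=1$, lemma 6.3 gives $|\mathbb ES+\frac12\operatorname{Var}S|\le Cn\epsilon^3$. Applying that lemma to $S+S'$ then yields the first claim. The second follows from independence and the bound $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. ∎

*Proof of the lower bound in theorem 3.1.* Take $\tau^2:=1/(3d)$. Every law with density at most 2 with respect to $N(0,\tau^2I)$ then belongs to $\mathcal N$.

*Step 1: one frequency.* For $u\in\mathbb R^d$, let $\omega:=\Sigma u/\tau$ and

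$$g_u(x):=\exp\{\tfrac12(|\omega|^2-u^\top\Sigma u)\}\sin(\omega^\top x).$$

By (11) and the formula for a Gaussian characteristic function,

$$\mathbb E[g_u(\zeta_t)\mid Y_t]=\sin(u^\top Y_t),\qquad\mathbb E[g_u(\zeta_t)\mid\mathcal Y]=e^{Q(u)/2}\sin(u^\top\Sigma D_t), \tag{13}$$

where $Q(u):=u^\top(\Sigma\Omega\Sigma-\Sigma)u$. Thus $e^{Q(u)/2}$ measures how much more visible the perturbation is in the whole path than in one observation.

The matrix $\Sigma\Omega\Sigma-\Sigma$ is the frequency average of $(F-\Sigma)F^{-1}(F-\Sigma)$. Parseval's identity and lemma 6.1(b) give

$$0\le Q(u)\le\tau^{-2}\sum_{j\ne0}|\Gamma_ju|^2\le C|\Gamma^\top u|^2. \tag{14}$$

*Step 2: a grid of frequencies.* Let $e_1,\dots,e_d$ be the left singular vectors of $\Gamma$. For constants $\ell\geq1$ and $c_1\in(0,1]$ to be chosen, put

$$m_i:=8+\big\lfloor\min\{1/s_i,\ c_1\sqrt{\log n}\}\big\rfloor,\qquad\mathcal U:=\Big\{\ell\sum_{i=1}^dk_ie_i:\ k_i\in\{1,\dots,m_i\}\Big\}.$$

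The grid has $m:=\prod_im_i\ge c_1^d\,n\mathcal R_n$ points. Since $s_im_i\le C$, (14) shows that $Q\le C\ell^2$ on $\mathcal U$.

If $W$ is centered Gaussian with covariance $\Theta\ge(2b)^{-1}I$, then

$$2\,\mathbb E\sin(u^\top W)\sin(u'^\top W)=e^{-(u-u')^\top\Theta(u-u')/2}-e^{-(u+u')^\top\Theta(u+u')/2}.$$

Fix $\ell$ so large that $\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-\ell^2|k|^2/(4b)}\le1/4$. Diagonal dominance then gives, for all real coefficients $x_u$,

$$\frac14\sum_{u\in\mathcal U}x_u^2\le\mathbb E\Big(\sum_{u\in\mathcal U}x_u\sin(u^\top W)\Big)^2\le\sum_{u\in\mathcal U}x_u^2. \tag{15}$$

For $z\in\{0,1\}^{\mathcal U}$ and $c_2\in(0,1]$, define $g^z:=c_2n^{-1/2}\sum_uz_ug_u$. On the grid, $|\omega|^2\le C(1+c_1^2\log n)$. We can therefore fix $c_1$ so that each $g_u$ and its first two derivatives are bounded by $Cn^{1/20}$. Since $m\le C(\log n)^{d/2}$, the function $g^z$ satisfies the conditions of lemma 6.4 with $\epsilon=n^{-2/5}$ for all large $n$.

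Let $P_z$ and $f_z$ be the law of the sample and the stationary density when the noise law is reweighted by $1+g^z$. All these noise laws belong to $\mathcal N$.

*Step 3: separation.* By (13),

$$f_z(y)=f_0(y)\Big\{1+c_2n^{-1/2}\sum_uz_u\sin(u^\top y)\Big\}.$$

The function $f_0^2$ is a multiple of the $N(0,\Sigma/2)$ density, and the multiple is bounded below. Hence (15) gives

$$\|f_z-f_{z'}\|^2\ge c\,c_2^2\,n^{-1}\,\#\{u:z_u\ne z_u'\}. \tag{16}$$

*Step 4: information.* By data processing and Jensen's inequality, $\mathrm{KL}(P_z,P_0)\le\log\mathbb E\mathcal L^2$. Apply lemma 6.4, then (12) and (13), and finally (15) with $W=\Sigma D_0$, whose covariance is at least $\Sigma$. This gives

$$\mathrm{KL}(P_z,P_0)\le2\operatorname{Var}\sum_{t=1}^n\mathbb E[g^z(\zeta_t)\mid\mathcal Y]+Cn^{-1/5}\le Cc_2^2m+Cn^{-1/5}.$$

*Step 5: testing.* Since $m\ge8$, the Varshamov–Gilbert lemma supplies $M\ge2^{m/8}$ vectors $z$ that differ from each other, and from zero, in at least $m/8$ places. For small $c_2$ and large $n$, each divergence is at most $(\log M)/10$.

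Under this condition, Fano's inequality (Tsybakov, 2009, theorem 2.5) says that, under one of the hypotheses, any given estimator errs by at least half the minimal separation with probability bounded below by an absolute constant. By (16), its maximal MISE is at least $cm/n\ge c\mathcal R_n$. ∎

*Proof of theorem 3.2.* Let $H_k$ be the orthonormal Hermite polynomials, and write $g=\sum_{k\ge1}g_kH_k$ for $g\in\mathcal H$. Put $\alpha:=\tau\sqrt\Omega$ and $\alpha_0:=\tau/\sqrt\Sigma$, so that $\alpha_0^2/\alpha^2=1-\varrho^2$. By (11) and Mehler's formula,

$$\mathbb E[g(\zeta_t)\mid\mathcal Y]=\sum_kg_k\alpha^kH_k(D_t/\sqrt\Omega),$$

$$\sqrt n(f_{n,g}-f_0)=\dot f(g):=f_0\sum_kg_k\alpha_0^kH_k(\cdot/\sqrt\Sigma).$$

Let $\Delta_n:=n^{-1/2}\sum_{t=1}^n\mathbb E[g(\zeta_t)\mid\mathcal Y]$. Since $\sum_j|\iota_j|<\infty$,

$$\operatorname{Var}\Delta_n\to \mathcal I:=\sum_kg_k^2\alpha^{2k}\kappa_k.$$

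The number $\kappa_k$ is the value at zero of the $k$-fold circular convolution of $1/(\Omega F)$, a positive function with average one. It therefore lies between the minimum and the maximum of that function.

We next prove local asymptotic normality. Form $S$ and $\mathcal L$ from $n^{-1/2}g$. Both $S$ and $\Delta_n$ have gradient $O(1)$ and Hessian $O(n^{-1/2})$ as functions of $(\zeta_t,D_t)_{t=1}^n$, whose covariance is bounded uniformly in $n$. By lemma 6.4, $\operatorname{Cov}(S,\Delta_n)\to\mathcal I$. Lemmas 6.3 and 6.4 give

$$\mathbb Ee^{x\Delta_n}\to e^{x^2\mathcal I/2}\ \ (x\in\mathbb R),\qquad\mathbb E\mathcal L^2\to e^{\mathcal I},\qquad\mathbb E\mathcal Le^{\Delta_n}=\mathbb Ee^{S+\Delta_n}\to e^{3\mathcal I/2}.$$

Thus $\Delta_n$ converges in distribution to $N(0,\mathcal I)$, and $\mathbb E(\mathcal L-e^{\Delta_n-\mathcal I/2})^2\to0$.

The coefficients of the filter $1/F$ decay geometrically, and each summand of $\Delta_n$ is a Lipschitz function of $D_t$. Deleting the observations outside $1,\dots,n$ from the filter therefore changes $\Delta_n$ by $O_P(n^{-1/2})$. Since $\mathcal L$ is uniformly integrable, the likelihood ratio $\mathbb E[\mathcal L\mid Y_1,\dots,Y_n]$ also equals $e^{\Delta_n-\mathcal I/2}+o_P(1)$.

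As $\Delta_n$ is linear in $g$, the experiments converge to the one in which we observe independent variables

$$W_k\sim N(g_k\alpha^k\sqrt{\kappa_k},\,1),\qquad k\ge1.$$

For finite $J$, this convergence holds in the Le Cam distance (Le Cam and Yang, 2000). Rescaled estimators may be projected onto the compact convex hull of $\dot f(J)$, which makes the loss bounded. Hence the minimax risks over $J$ converge to those of the limit experiment.

In that experiment, the squared Hilbert–Schmidt norm of $\dot f$ with respect to the norm $\sqrt{\mathcal I}$ is

$$\sum_{k\ge1}\frac{(1-\varrho^2)^k}{\kappa_k}\,\|f_0H_k(\cdot/\sqrt\Sigma)\|^2. \tag{17}$$

If (17) is finite, it is the constant risk of the unbiased linear estimator, so it bounds the minimax risk over every $J$.

Conversely, on a finite-dimensional subspace of $\mathcal H$, the supremum of the minimax risks over finite subsets is the squared Hilbert–Schmidt norm of the restriction of $\dot f$. This is the minimax theorem for a Gaussian shift (van der Vaart, 1998, chapter 8). The map $\dot f$ is bounded in the norm $\sqrt{\mathcal I}$, and $\mathcal H$ is dense among the centered square integrable functions. These restricted norms therefore have supremum (17).

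Finally, Plancherel's theorem gives

$$\|f_0H_k(\cdot/\sqrt\Sigma)\|^2=\frac1{2\pi k!\sqrt\Sigma}\int u^{2k}e^{-u^2}du=\frac1{2\sqrt{\pi\Sigma}}\binom{2k}k4^{-k},$$

so (17) equals $B$. The $\kappa_k$ are bounded above and away from zero, and

$$\sum_{k\ge1}\binom{2k}k4^{-k}(1-\varrho^2)^k=\frac1\varrho-1.$$

Hence $B$ is finite exactly when $\varrho>0$. By Cauchy–Schwarz, this holds exactly when $F$ is not constant. ∎
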